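# EVALUATION COMPLEXITY OF NONLINEAR ILL-POSED PROBLEMS WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a nonlinear ill-posed equation can be solved with $N$ evaluations of the operator and its derivative. The operator has a Lipschitz continuous derivative on $L_2$ and is bi-Lipschitz with respect to the $H^{-a}$ norm. The solution lies in a ball of $B^s_{p,p}$, where $1\le p\le2$ and $\sigma=s-d(1/p-1/2)>0$. Tikhonov minimizers then converge at the optimal rate $\delta^{\sigma/(\sigma+a)}$ in the noise level $\delta$. For $\sigma>a$, a restarted surrogate functional iteration attains this rate with $O(1/\delta)$ evaluations and without a smallness condition. For $\sigma<a$, we determine the worst case error of the best randomized method up to constants. It decays only logarithmically in $N$, so the rate of Tikhonov regularization costs exponentially many evaluations. For $\sigma<a$ we also prove NP-hardness, under randomized reductions, for quadratic operators that satisfy the two-sided estimate on a Besov ball with an arbitrarily small loss of order in its upper half.

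**Key words.** inverse problems, sparsity, surrogate functionals, complexity

**AMS subject classifications.** 65J15, 65J20, 65Y20, 68Q17

## 1. Introduction

We consider an ill-posed nonlinear equation
$$T(x)=y,\tag{1.1}$$
whose solution $x^\dagger$ is to be approximated from data with $\|y^\delta-y\|\le\delta$. If $x^\dagger$ is spatially inhomogeneous, a standard approach is to minimize
$$\|T(x)-y^\delta\|^2+2\alpha\|x\|^p_{B^s_{p,p}},\qquad 1\le p\le 2.\tag{1.2}$$
Building on Daubechies, Defrise and De Mol [6] and on work with Teschke [19], Ramlau [18] proved two results on (1.2) for operators with a Lipschitz continuous derivative and suitable weak continuity. Global minimizers form a regularization method, and the method of surrogate functionals finds critical points. The first result thus concerns points that the algorithm is not known to reach. Ramlau notes that the need for a minimizer may cancel the apparent advantage of Tikhonov regularization over iterative methods. He also suggests that $p$ governs a trade between sparsity and speed.

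The theory of minimizers has since advanced considerably. Optimal rates are known, for related penalties, under the two-sided estimate
$$\kappa^{-1}\|x-z\|_{H^{-a}}\le\|T(x)-T(z)\|\le\kappa\|x-z\|_{H^{-a}};\tag{1.3}$$
see Hofmann and Mathé [11] and Hohage and Miller [12].

Algorithms need more. With a Lipschitz derivative alone, rates for the Gauss–Newton method require $x^\dagger=(T'(x^\dagger)^*T'(x^\dagger))^\nu w$ with $\nu\ge1/2$ and small $w$ [1, 4]. The continuation method TIGRA [17] and its $\ell_p$ version [23] use a small source element of the kind introduced in [8]. Landweber iteration converges locally under Hölder stability with exponent above $1/2$ [7]. For rougher solutions one imposes structural conditions such as the tangential cone condition [9]. The question is whether these restrictions are due to the algorithms or to the problem.

We answer it for operators that satisfy (1.3) and have a Lipschitz derivative, and for solutions in a ball of $B^s_{p,p}$ in dimension $d$. Put
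$$\tau=\frac1p-\frac12,\qquad \sigma=s-d\tau>0,\qquad\theta=\frac{\sigma}{\sigma+a}.$$
Tikhonov regularization has the optimal error $\delta^\theta$. For $\sigma>a$, we attain it with $O(1/\delta)$ evaluations of $T$ and $T'$. For $\sigma<a$, our main result states that the smallest worst case error of any method with $N$ evaluations is of exact order $(\delta+\delta_N)^\theta$, where
$$\delta_N=\begin{cases}\left(\dfrac{\log N}{\log\log N}\right)^{-2a\tau/(a-\sigma)},&\sigma<a<s,\\[2ex] (\log N)^{-(s+a)/d},& s\le a.\end{cases}\tag{1.4}$$
A finite budget therefore acts as additional noise of size $\delta_N$. This holds for every $\kappa>1$, however small the ball and the Lipschitz constant are. The number of evaluations that matches Tikhonov regularization is as follows.

| Range | Cost of the error $O(\delta^\theta)$ | Attained by |
|---|---|---|
| $\sigma>a$ | $N=O(1/\delta)$ | shrinkage with boundedly many extra starts |
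| $\sigma=a$, $p<2$ | polynomial in $1/\delta$ | shrinkage with sparse restarts |
| $\sigma<a<s$ | $\log N\asymp\delta^{-(a-\sigma)/(2a\tau)}\log(1/\delta)$ | shrinkage with sparse restarts |
| $\sigma<a$, $s\le a$ | $\log N\asymp\delta^{-d/(s+a)}$ | exhaustive search |

The two middle ranges exist only for $p<2$. There a few large coefficients are found by search, and the others by iteration. For fixed $a<s<a+d/2$, the cost changes from polynomial to exponential when $1/p$ exceeds $1/2+(s-a)/d$. This is a worst case form of the trade suggested in [18]. A ball that contains functions with jumps has $\sigma<1/2$, so for $a\ge1/2$ it lies on the exponential side. For $p=2$, the threshold $\sigma=a$ is the classical exponent $\nu=1/2$. These are statements about the class, and an individual operator may be much easier to invert.

Exponential lower bounds by hiding the solution from the queries are classical in global optimization [15] and for fixed points [10]. Hiding a direction by concentration of measure is used, e.g., in [13]. We combine this device with the slow rotations familiar from John's work on near-isometries [14]. Lower bounds for Gauss–Newton type methods on nonlinear systems are given in [24]. In statistical inverse problems, polynomial time methods are known for particular PDE models [16, 22], and exponential lower bounds for local Markov chains [2]. To our knowledge, matching bounds for all methods under (1.3) and a Besov constraint have not been obtained before.

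Section 2 fixes the setting. Section 3 contains the algorithm and Section 4 the lower bound. They are combined in Section 5, where we also show that the slow convergence occurs for a single equation. Section 6 treats explicitly given quadratic operators.

## 2. Besov balls, assumptions on $T$, and methods

We identify functions with their real wavelet coefficients. The index set $\Lambda$ is the disjoint union of levels $\Lambda_j$, $j\ge0$, with $2^{jd}\le\#\Lambda_j\le C_\Lambda2^{jd}$. We write $|\lambda|=j$ for $\lambda\in\Lambda_j$, and $P_j$ for the projection of $\ell_2=\ell_2(\Lambda)$ onto level $j$. Throughout, $a>0$, $1\le p\le2$ and $\sigma>0$. Set
$$\Psi(x)=\Big(\sum_\lambda2^{|\lambda|\sigma p}|x_\lambda|^p\Big)^{1/p},\qquad (Ax)_\lambda=2^{-|\lambda|a}x_\lambda,\qquad B_R=\{x:\Psi(x)\le R\}.$$
For sufficiently regular wavelets, $\Psi(x)$ and $\|Ax\|$ are equivalent to the norms of $B^s_{p,p}$ and $H^{-a}$. The set $B_R$ is compact in $\ell_2$, and $\|Ax\|\le\|x\|\le\Psi(x)$.

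Let $Y$ be a real infinite-dimensional Hilbert space, and fix $\kappa>1$ and $L,R>0$. The class $\mathcal T$ consists of the Fréchet differentiable operators $T:\ell_2\to Y$ with
$$\|T'(x)-T'(z)\|\le L\|x-z\|,\tag{2.1}$$
$$\kappa^{-1}\|A(x-z)\|\le\|T(x)-T(z)\|\le\kappa\|A(x-z)\|\tag{2.2}$$
for all $x,z\in\ell_2$. Since $A$ is compact, these operators map weakly convergent sequences to convergent ones.

A *method with $N$ evaluations* knows $y^\delta$, $\delta$ and all parameters of the class. It chooses at most $N$ points $x_i\in\ell_2$, adaptively and possibly at random. At each point it receives $T(x_i)$ and the entire operator $T'(x_i)$. It then returns $\hat x\in\ell_2$. All other computations are free, and all maps involved are assumed measurable. For example, a full Gauss–Newton step counts as one evaluation. We study
$$e(N,\delta)=\inf_{\text{methods}}\ \sup\big\{\mathbb E\|\hat x-x^\dagger\|:\ T\in\mathcal T,\ x^\dagger\in B_R,\ \|T(x^\dagger)-y^\delta\|\le\delta\big\}.$$

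Replacing $T$ by $x\mapsto LT(x/L)$ changes $(L,R,\delta)$ into $(1,LR,L\delta)$ and multiplies errors by $L$. We therefore take $L=1$ in Sections 3 and 4 and in the proofs of Section 5. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ may depend on all parameters of the class, but not on $N$ or $\delta$.

LEMMA 2.1. *For all $h\in\ell_2$,*
$$\|h\|\le\|Ah\|^\theta\Psi(h)^{1-\theta}.\tag{2.3}$$
*For $0<t\le R$ and $j\ge0$ there is $z$ with $P_jz=0$, $\Psi(z)\le R/2$, $\|Az\|\le t$ and $\|z\|\ge ct^\theta$. Moreover,*
$$e(N,\delta)\ge c\delta^\theta\qquad\text{for all } N\text{ and }\delta\le R.\tag{2.4}$$

*Proof.* Inequality (2.3) follows from Hölder's inequality and $\sum2^{2|\lambda|\sigma}h_\lambda^2\le\Psi(h)^2$. Let $l\ge0$ be the smallest integer with $R2^{-l(\sigma+a)}\le t$, and increase it by one if $l=j$. Let $z$ have a single nonzero coefficient, of size $R2^{-l\sigma}/2$, on level $l$. Then $\|z\|\ge\frac R2 4^{-\sigma}(t/R)^\theta$, and the other properties are immediate. For (2.4), embed $\ell_2$ in $Y$ and take $T=A$, $t=\delta$, $y^\delta=0$ and $x^\dagger=\pm z$. □

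## 3. Computation of a regularized solution by restarted surrogate functionals

In this section $x^\dagger\in B_R$ and $\|T(x^\dagger)-y^\delta\|\le\delta$. Besides (2.1), we use only the following consequences of (2.2):
$$\|T'(0)\|\le\kappa,\qquad\|A(x-z)\|\le\kappa\|T(x)-T(z)\|\quad\text{for }x,z\in B_{2R}.\tag{3.1}$$
For $0<r\le R$, consider the Tikhonov functional with $\alpha=2r^2/R^p$,
$$J_r(x)=\|T(x)-y^\delta\|^2+4r^2R^{-p}\Psi(x)^p.$$
We call $x$ *$r$-acceptable* if $J_r(x)\le8r^2$. This can be tested with one evaluation. If $\delta\le r$, an $r$-acceptable point satisfies
$$\Psi(x)\le2R,\qquad\|A(x-x^\dagger)\|\le\kappa(\sqrt8\,r+\delta)\le4\kappa r.\tag{3.2}$$
Since $J_\delta(x^\dagger)\le5\delta^2$, every minimizer of $J_\delta$ is $\delta$-acceptable. By (2.3), its error is $O(\delta^\theta)$.

We look for acceptable points with the surrogate functional
$$J_r^s(z,x)=\|\varrho\|^2+2\langle\varrho,T'(x)(z-x)\rangle+C_0\|z-x\|^2+4r^2R^{-p}\Psi(z)^p,$$
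where $\varrho=T(x)-y^\delta$, and with the iteration
$$x^+=\arg\min_zJ_r^s(z,x).\tag{3.3}$$
This is the method of [18] with one step of its inner fixed point iteration. The point $x^+$ arises from $x-C_0^{-1}T'(x)^*\varrho$ by shrinking each coefficient toward zero. We choose
$$D=\kappa+R+\sqrt R+1,\qquad E=R+D\sqrt R,\qquad C_0=D^2+DE.$$
The first lemma adapts the usual estimate for shrinkage steps [3].

LEMMA 3.1. *Let $\delta\le r\le R$, $r>0$ and $\|x_0-x^\dagger\|\le\sqrt r$. Then one of the first $\lceil C_0/r\rceil$ steps (3.3) from $x_0$ yields an $r$-acceptable point.*

*Proof.* Let $\|x-x^\dagger\|\le\sqrt r$. On the $\ell_2$ ball of radius $R+\sqrt R+1$ about zero we have $\|T'\|\le D$. Hence $\|\varrho\|\le E$ and $\|x^+\|\le\|x\|+DE/C_0$, so $x^+$ lies in this ball. By (2.1),
$$\begin{aligned}\|T(x^+)-y^\delta\|^2&=\|\varrho\|^2+2\langle\varrho,T(x^+)-T(x)\rangle+\|T(x^+)-T(x)\|^2\\&\le\|\varrho\|^2+2\langle\varrho,T'(x)(x^+-x)\rangle+(E+D^2)\|x^+-x\|^2.\end{aligned}$$
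Thus $J_r(x^+)\le J_r^s(x^+,x)$. Strong convexity gives
$$J_r^s(x^+,x)\le J_r^s(x^\dagger,x)-C_0\|x^+-x^\dagger\|^2.$$
Using (2.1) again,
$$\|\varrho\|^2+2\langle\varrho,T'(x)(x^\dagger-x)\rangle\le\|\varrho+T'(x)(x^\dagger-x)\|^2\le(\delta+r/2)^2\le3r^2.$$
Together these estimates yield
$$J_r(x^+)\le7r^2+C_0\big(\|x-x^\dagger\|^2-\|x^+-x^\dagger\|^2\big).$$
If $x^+$ is not acceptable, the squared distance to $x^\dagger$ has dropped by more than $r^2/C_0$, and the argument applies to $x^+$. The squared distance starts at no more than $r$, so this cannot happen $\lceil C_0/r\rceil$ times. □

It remains to find a starting point within $\sqrt r$ of $x^\dagger$. Suppose that a $2r$-acceptable point is known. By (3.2), its error lies in
$$H_r=\{h:\Psi(h)\le3R,\ \|Ah\|\le8\kappa r\}.$$
The cost of searching this set is governed by
$$\mu_r=12R(32\kappa)^{\sigma/a}\,r^{(\sigma-a)/(2a)}.$$

LEMMA 3.2. *For each $r>0$ there is a finite set $Z_r$ such that every $h\in H_r$ is within $\sqrt r$ of $Z_r$. If $\mu_r\le1$, one can take $Z_r=\{0\}$. If $p<2$ and $r\le\min\{1/2,1/R\}$, one can take a set of vectors with at most $m=\lceil\mu_r^{1/\tau}\rceil$ nonzero coefficients each, such that*
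$$\log\#Z_r\le Cm\log(1/r),\tag{3.4}$$
*where $C$ does not depend on $R$.*

*Proof.* The first assertion follows from compactness. Let $l\ge0$ be the smallest integer with $2^{-la}\le32\kappa\sqrt r$. The part of $h\in H_r$ on levels below $l$ has norm at most $\|Ah\|/(32\kappa\sqrt r)\le\sqrt r/4$. The remaining part $w$ satisfies
$$\|w\|\le\|w\|_{\ell_p}\le3R2^{-l\sigma}\le\mu_r\sqrt r/4.$$
This proves the second assertion.

For the third, we modify $w$ three times, each time by at most $\sqrt r/4$ in $\ell_2$.

First, delete the levels $j\ge l'$, where $l'\ge0$ is minimal with $3R2^{-l'\sigma}\le\sqrt r/4$. There are $n\le C(1+R/\sqrt r)^{d/\sigma}$ indices on the levels below $l'$.

Second, keep only the $m$ largest of the remaining coefficients. Each discarded one has modulus at most $m^{-1/p}\|w\|_{\ell_p}$. Their joint $\ell_2$ norm is therefore at most $m^{-\tau}\|w\|_{\ell_p}\le\sqrt r/4$.

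Third, round the coefficients toward zero to multiples of $\sqrt{r/m}/4$.

At most $(1+2n\mu_r\sqrt m)^m$ vectors can result. In the stated range of $r$, each of $n$, $\mu_r$ and $m$ is at most $r^{-C}$, which gives (3.4). □

As in TIGRA [17, 23], we decrease the regularization parameter geometrically. In addition, we restart the iteration from the perturbations in $Z_r$.

ALGORITHM. Given a target $t>0$, set $x^{(0)}=0$. For $k=1,2,\dots$, as long as $r=2^{-k}R\ge t$:

1. For every $z\in Z_r$, perform $\lceil C_0/r\rceil$ steps (3.3) from $x^{(k-1)}+z$.
2. Let $x^{(k)}$ be any $r$-acceptable point found.

Return the last $x^{(k)}$ as $\hat x$.

THEOREM 3.3. *Assume (2.1) with $L=1$ and (3.1). Let $\delta\le t\le R$, $t>0$. Then the algorithm is well defined, and*
$$\|\hat x-x^\dagger\|\le(8\kappa t)^\theta(3R)^{1-\theta}.$$
*For all sufficiently small $t$, its number $N$ of evaluations satisfies:*

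(a) *$N\le C/t$, if $\sigma>a$, or if $\sigma=a$ and $384\kappa R\le1$;*

(b) *$N\le t^{-C(1+R)^{1/\tau}}$ with $C$ independent of $R$, if $\sigma=a$ and $p<2$;*

(c) *$\log N\le Ct^{-(a-\sigma)/(2a\tau)}\log(1/t)$, if $\sigma<a$ and $p<2$.*

*Proof.* At stage $k$ we have $x^\dagger-x^{(k-1)}\in H_r$. For $k=1$ this follows from $x^\dagger\in B_R$, and afterwards from (3.2). By Lemmas 3.2 and 3.1, the stage finds an acceptable point. The last value of $2^{-k}R$ is below $2t$, so (3.2) and (2.3) give the error bound.

A stage uses at most $(\lceil C_0/r\rceil+1)\#Z_r$ evaluations. The stages with $r$ above any fixed positive number contribute a constant. In case (a), $\mu_r\le1$ for all small $r$, and we sum a geometric series. In cases (b) and (c), we insert $\mu_r$ into (3.4) and note that there are $O(\log(1/t))$ stages. □

## 4. A lower bound for all methods

We construct operators that agree with $A$ except near an unknown sparse direction. Set $\eta=(1-1/\kappa)/2$, so that $1-2\eta=1/\kappa$ and $1+2\eta\le\kappa$. Since $\int_0^{1/2}dt/t$ diverges, there are $\gamma\in(0,1/2)$ and an even smooth function $g$ with
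$$g(t)=0\ \text{ for }|t|\le\gamma,\qquad g(t)=\frac\pi2\ \text{ for }|t|\ge\frac12,\qquad|tg'(t)|\le\eta.$$
Both depend only on $\kappa$.

Let $V$ be a Euclidean space, $v\in V$ a unit vector, and $f$ a unit vector orthogonal to $V$. Let $O_\varphi$ be the rotation of $V\oplus\mathbb Rf$ through the angle $\varphi$ in the plane of $v$ and $f$, with $O_{\pi/2}v=f$. For $u\in V$ define
$$\chi(u)=\frac{\langle u,v\rangle}{\sqrt{1+\|u\|^2}},\qquad\varphi_v(u)=g(\chi(u)),\qquad G_v(u)=O_{\varphi_v(u)}u.$$

LEMMA 4.1. *These maps have the following properties.*

(a) *$(1-\eta)\|u-w\|\le\|G_v(u)-G_v(w)\|\le(1+\eta)\|u-w\|$, and $\|\nabla\varphi_v\|\le\eta/\gamma$.*

(b) *$\|G_v''(u)\|+\|\varphi_v''(u)\|\le M$, where $M$ depends only on $\kappa$.*

(c) *Near any $u$ with $|\langle u,v\rangle|\le\gamma\|u\|$, the function $\varphi_v$ vanishes and $G_v$ is the identity.*

(d) *Near $v$, we have $\varphi_v=\pi/2$ and $G_v=O_{\pi/2}$. In particular, $G_v(v)=f$.*

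*Proof.* Write $[u]=\sqrt{1+\|u\|^2}$. Differentiation gives
$$\nabla\chi(u)=[u]^{-1}\big(I-[u]^{-2}uu^{\top}\big)v,\qquad\|\nabla\chi(u)\|\le[u]^{-1},\qquad\|\chi''(u)\|\le6[u]^{-2}.\tag{4.1}$$
Hence $\|\nabla\varphi_v\|\le\eta/\gamma$ and
$$|\langle u,v\rangle|\,\|\nabla\varphi_v(u)\|\le|\chi(u)g'(\chi(u))|\le\eta.\tag{4.2}$$

For (a), assume $|\langle w,v\rangle|\le|\langle u,v\rangle|$ and write
$$G_v(u)-G_v(w)=O_{\varphi_v(u)}(u-w)+(O_{\varphi_v(u)}-O_{\varphi_v(w)})w.$$
The first term has norm $\|u-w\|$. The second has norm at most $|\langle w,v\rangle|\,|\varphi_v(u)-\varphi_v(w)|$. Let $w'$ be $w$ or its reflection in $v^\perp$, chosen so that $\langle w',v\rangle\langle u,v\rangle\ge0$. Then $\varphi_v(w')=\varphi_v(w)$ and $\|u-w'\|\le\|u-w\|$. On the segment from $w'$ to $u$ we have $|\langle\cdot,v\rangle|\ge|\langle w,v\rangle|$. Integrating (4.2) along it bounds the second term by $\eta\|u-w\|$.

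For (b), note that $G_v(u)=u+\langle u,v\rangle k(\chi(u))$ with $k=(\cos g-1)v+(\sin g)f$. The first two derivatives of $g$ and $k$ are bounded in terms of $\kappa$. The claim follows from (4.1) and $|\langle u,v\rangle|\le[u]$.

In (c) we have $|\chi(u)|<\gamma$, and in (d) we have $\chi(v)=1/\sqrt2>1/2$. □

Now let $V=\ell_2(\Lambda_j)$, let $1\le m\le2^{jd}$ be an integer, and put $q=\lfloor2^{jd}/m\rfloor$. Fix $m$ disjoint blocks of $q$ indices in $\Lambda_j$. In each block choose an index and a sign, all uniformly and independently. Let $v$ have the entries $\pm m^{-1/2}$ at the chosen indices and zeros elsewhere. We call $v$ a *random $(j,m)$-direction*. It satisfies
$$\|v\|=1,\qquad\Psi(v)=2^{j\sigma}m^\tau.$$

LEMMA 4.2. *There is $c_0>0$, depending only on $\kappa$, such that for every $u\in V$*
$$\mathbb P\big(|\langle u,v\rangle|>\gamma\|u\|\big)\le2(2q)^{-c_0m}.$$

*Proof.* Let $\|u\|=1$. Conditionally on the indices, Hoeffding's inequality bounds the probability by $2\exp(-\gamma^2m/2)$. This suffices when $q$ is bounded in terms of $\gamma$.

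For large $q$, let $u^{(i)}$ be the restriction of $u$ to block $i$. Call the block heavy if its chosen index $\lambda$ satisfies $|u_\lambda|>\gamma\|u^{(i)}\|/2$. The blocks are heavy independently, each with probability at most $4/(\gamma^2q)$.

By the Cauchy–Schwarz inequality, the other blocks contribute at most $\gamma/2$ to $|\langle u,v\rangle|$, and $k$ heavy blocks contribute at most $\sqrt{k/m}$. The event therefore requires $k\ge\gamma^2m/4$. Its probability is at most
$$2^m\big(4/(\gamma^2q)\big)^{\gamma^2m/4}\le(2q)^{-\gamma^2m/8}$$
once $q$ is large in terms of $\gamma$. □

PROPOSITION 4.3. *Let $L=1$, $j\ge0$ and $1\le m\le2^{jd}$. Assume*
$$m^\tau\le\frac R{2M}2^{j(a-\sigma)}\tag{4.3}$$
*and*
$$4N\le(2q)^{c_0m}.\tag{4.4}$$
*Then $r=\frac R22^{-j(\sigma+a)}m^{-\tau}$ satisfies $r\ge M2^{-2ja}$, and $e(N,\delta)\ge cr^\theta$ for all $\delta\ge0$. The constant $c$ does not depend on $j$ or $m$.*

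*Proof.* The first assertion restates (4.3). Take $z$ from Lemma 2.1 with $t=\gamma r$, and embed $\ell_2\oplus\mathbb Rf$ in $Y$. For a random $(j,m)$-direction $v$ define
$$T_{v,\pm}(x)=A(x-P_jx)+rG_v(u)\mp\frac2\pi\varphi_v(u)Az,\qquad u=\frac{AP_jx}r.$$
The first two terms take values in orthogonal subspaces. By Lemma 4.1(a), their sum changes the distance $\|A(x-x')\|$ by a factor between $1-\eta$ and $1+\eta$. Since $\|Az\|\le\gamma r$, the last term is $\eta$-Lipschitz for this distance. This proves (2.2). By Lemma 4.1(b), $\|T_{v,\pm}''\|\le M2^{-2ja}/r\le1$. Thus $T_{v,\pm}\in\mathcal T$.

The points $x^\dagger_{v,\pm}=r2^{ja}v\pm z$ belong to $B_R$, and Lemma 4.1(d) gives
$$T_{v,\pm}(x^\dagger_{v,\pm})=rf.$$
So all these problems have the same exact data.

Fix the random choices of a method, and run it with the data $rf$ and the operator $A$. (If it is undefined on this input, extend it arbitrarily within its budget.) It queries points $x_i$ and returns some $\hat x$, none of which depend on $v$. By Lemma 4.2 and (4.4), with probability at least $1/2$,
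$$|\langle P_jx_i,v\rangle|\le\gamma\|P_jx_i\|\quad\text{for all }i.$$
On this event, both $T_{v,+}$ and $T_{v,-}$ agree with $A$ near every $x_i$. By induction on the queries, the method returns the same $\hat x$ for both operators. Its two errors then add up to at least $2\|z\|$.

Averaging over $v$, the sign and the choices of the method gives a mean error of at least $\|z\|/2\ge cr^\theta$. One of the finitely many problems has at least this expected error. □

The proof remains valid if an evaluation returns the derivatives of $T$ of all orders.

## 5. The minimax error

We use one result on metric entropy [20, Theorem 8.2]. Since $\sigma+a>0$, the $k$-th dyadic entropy number of the embedding from the norm $\Psi$ to the norm $\|A\cdot\|$ is of order $k^{-(\sigma+a)/d-\tau}=k^{-(s+a)/d}$. Hence, for small $t$, the ball $B_R$ contains a $t$-net $S_t$ for the norm $\|A\cdot\|$ with
$$\log\#S_t\le Ct^{-d/(s+a)}.\tag{5.1}$$

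THEOREM 5.1. *Let $a>0$, $1\le p\le2$, $\sigma>0$, $\kappa>1$ and $L,R>0$. The following statements hold for all sufficiently large $N$ and sufficiently small $\delta\ge0$.*

(i) *If $\sigma<a$, then, with $\delta_N$ from (1.4),*
$$e(N,\delta)\asymp(\delta+\delta_N)^{\sigma/(\sigma+a)}.\tag{5.2}$$

(ii) *If $\sigma>a$, or if $\sigma=a$ and $384\kappa LR\le1$, then $e(N,\delta)\asymp\delta^\theta$ whenever $\delta>0$ and $N\ge C/\delta$.*

(iii) *Let $\sigma=a$ and $p<2$. There is $C_1$, independent of $L$ and $R$, such that $e(N,\delta)\asymp\delta^{1/2}$ whenever $\delta>0$ and $N\ge\delta^{-C_1(1+LR)^{1/\tau}}$. If $LR\ge2M$, then also*
$$e(N,\delta)\ge N^{-C_1(LR)^{-1/\tau}}.$$

(iv) *If $\sigma=a$, $p=2$ and $LR\ge2M$, then (5.2) holds with $\delta_N=(\log N)^{-2a/d}$.*

*Proof.* Let $L=1$. Statement (ii) and the first part of (iii) follow from (2.4) and Theorem 3.3 with $t=\delta$.

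*Upper bounds in* (i) *and* (iv). Put $t=\max\{\delta,K\delta_N\}$ with a large constant $K$. If $\sigma<a<s$, then $p<2$. By Theorem 3.3(c), the algorithm uses at most $N$ evaluations, and its error is $O(t^\theta)$.

If $s\le a$, then $\#S_t\le N$ by (5.1). Evaluate $T$ on $S_t$ and return a point $\hat x$ of smallest residual. By (2.2), this residual is at most $\kappa t+\delta$. Hence $\|A(\hat x-x^\dagger)\|\le\kappa(\kappa+2)t$, and (2.3) again gives the error $O(t^\theta)$.

*Lower bounds in* (i) *and* (iv). By (2.4), it suffices to apply Proposition 4.3 with $r\ge c\delta_N$. Note that $2q\ge\max\{2,2^{jd}/m\}$.

Let $\sigma<a<s$. Then $b=(a-\sigma)/\tau$ lies in $(0,d)$. Take
$$m=\lfloor(R/2M)^{1/\tau}2^{jb}\rfloor.$$
For large $j$ we have $1\le m\le2^{jd}$, condition (4.3) holds, and $m\log(2q)\ge cj2^{jb}$. Thus (4.4) holds for some $j$ with $2^{jb}\asymp\log N/\log\log N$. For this $j$, $r\ge M2^{-2ja}\ge c\delta_N$.

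Let $s\le a$. If $p<2$, take
$$m=\lfloor\min\{1,(R/2M)^{1/\tau}\}\,2^{jd}\rfloor.$$
Then (4.3) holds because $d\tau\le a-\sigma$. If $p=2$, take $m=2^{jd}$. Then (4.3) reads $2M\le R2^{j(a-s)}$, which holds for large $j$ in (i) and for all $j$ in (iv). In either case, (4.4) holds for some $j$ with $2^{jd}\asymp\log N$, and $r\ge\frac R22^{-j(s+a)}\ge c\delta_N$.

*Lower bound in* (iii). Take $m=\lfloor(R/2M)^{1/\tau}\rfloor\ge1$ and the smallest $j$ with $2^{jd}\ge m(4N)^{1/(c_0m)}$. Conditions (4.3) and (4.4) hold, so
$$e(N,\delta)\ge c2^{-ja}\ge c'N^{-a/(c_0md)}.$$
For large $N$, doubling the exponent absorbs $c'$. Finally, $m\ge\frac12(R/2M)^{1/\tau}$. □

Part (iii) shows what becomes of the usual smallness condition for $p<2$. Without it the cost remains polynomial, and its degree grows like $(LR)^{1/\tau}$. For $p=2$, the cost becomes exponential once $LR$ is large. We have not determined where this change occurs between $1/(384\kappa)$ and $2M$, and we do not claim that the bound $C/\delta$ in (ii) is optimal.

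### 5.1. A single equation and source conditions

The operators in Proposition 4.3 depend on $N$. Convergence rates are usually stated for a fixed equation, with constants that may depend on it. The obstruction persists in that sense.

THEOREM 5.2. *Let $\sigma<a$, and choose $0<b\le d$ with $b\tau<a-\sigma$. For each $N$, let a method with $N$ evaluations be given. Then there are $T\in\mathcal T$ and $x^\dagger\in B_R$ such that, with exact data, the outputs almost surely satisfy*
$$\|\hat x_N-x^\dagger\|\ge c(\log N)^{-a/b}\qquad\text{for all large }N.$$
*One pair $(T,x^\dagger)$ can be chosen for countably many such sequences of methods. If $p=2$, then $b=d$ is allowed, and $x^\dagger$ can be taken in the range of $(T'(x^\dagger)^*T'(x^\dagger))^\nu$ for every $0<\nu<1/2$.*

*Proof.* Let $m_j=\lfloor2^{jb}\rfloor$ and $r_j=M2^{-2ja}$. Take independent random $(j,m_j)$-directions $v_j$. Embed $\ell_2$ in $Y$ so that there are orthonormal vectors $f_j$ orthogonal to it, and form $G_{v_j}$ with $f=f_j$. Define
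$$T(x)=\sum_{j<j_0}AP_jx+\sum_{j\ge j_0}r_jG_{v_j}(AP_jx/r_j),\qquad x^\dagger=\sum_{j\ge j_0}M2^{-ja}v_j.$$
The summands of $T$ act on different levels and have orthogonal ranges. Each vanishes at zero, satisfies (2.2) on its level, and has a $1$-Lipschitz derivative. The Taylor remainders have joint norm at most $\frac12(\sum\|P_jh\|^4)^{1/2}\le\frac12\|h\|^2$. So $T$ is Fréchet differentiable with a block diagonal derivative, and $T\in\mathcal T$. For large $j_0$,
$$\Psi(x^\dagger)\le M\sum_{j\ge j_0}2^{-j(a-\sigma-b\tau)}\le R.$$
The data $T(x^\dagger)=\sum_{j\ge j_0}r_jf_j$ do not depend on the directions.

Given $N$, let $j\ge j_0$ be minimal with $2(N+1)2^{-c_0m_j}\le N^{-2}$. Then $2^{jb}\le C\log N$ for $N\ge2$. Condition on the choices of the method and on all directions except $v_j$. Run the method on the operator whose $j$-th summand is replaced by $AP_jx$.

By Lemma 4.2, with probability at least $1-N^{-2}$, all queries and the output satisfy $|\langle P_jx,v_j\rangle|\le\gamma\|P_jx\|$. In that case the run on $T$ is the same, and
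$$\|\hat x_N-x^\dagger\|\ge\|P_j\hat x_N-M2^{-ja}v_j\|\ge\sqrt{1-\gamma^2}\,M2^{-ja}\ge c(\log N)^{-a/b}.$$
By the Borel–Cantelli lemma and Fubini's theorem, almost every sequence $(v_j)$ has the asserted property. This also covers countably many sequences of methods.

Finally, Lemma 4.1(d) gives $T'(x^\dagger)^*T'(x^\dagger)=A^2$, and $A^{-2\nu}x^\dagger\in\ell_2$ for all $\nu<1/2$. □

For $p=2$ and $s=2a\nu$, the source element has norm $\Psi(x^\dagger)\le R$, which can be made arbitrarily small. Consequently, no method with polynomially many evaluations in $1/\delta$ has a Hölder rate for all problems that satisfy (2.1), (2.2) and a small source condition of a given order $\nu<1/2$. Below the range covered in [1, 4], an additional assumption on $T$ is unavoidable for such methods.

## 6. An example with quadratic operators

The preceding lower bounds use that $T$ is accessible only through evaluations. The test problem of [18], like many others, is quadratic and explicitly known. We show that explicit quadratic structure does not by itself remove the difficulty for $\sigma<a$.

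Let $B$ be an integer matrix with $n$ columns and at most $n$ rows, each of $\ell_1$ norm at most $5$. Write $\mathbf 1$ for the vector of ones. For $(x,X)\in\mathbb R^n\times\mathbb R^{n\times n}$, let $Q(x,X)$ have the components
$$x_i^2-1,\quad X_{ik}-x_ix_k,\quad x_iX_{ik}-x_k,\quad x_kX_{ik}-x_i,\quad Bx-\mathbf 1,\quad x_i(Bx-\mathbf 1),\tag{6.1}$$
for $1\le i,k\le n$. The zeros of this quadratic map are the pairs $(\xi,\xi\xi^\top)$ with
$$B\xi=\mathbf 1,\qquad\xi\in\{-1,1\}^n.\tag{6.2}$$
The redundant equations in (6.1) turn uniqueness of the zero into stability everywhere. Their choice is motivated by the fact that a flat moment matrix of rank two comes from two points [5].

LEMMA 6.1. *Assume that (6.2) has at most one solution. If $W\ge1$ and $\|u\|_\infty,\|w\|_\infty\le W$, then*
$$\|u-w\|_\infty\le97W^2\|Q(u)-Q(w)\|_\infty.$$

*Proof.* Write $(x,X)=(u+w)/2$, $(h,H)=u-w$ and $\varepsilon=\|Q(u)-Q(w)\|_\infty$. Since $Q$ is quadratic, $Q(u)-Q(w)=Q'(x,X)(h,H)$. Hence all entries of the following expressions have modulus at most $\varepsilon$:
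$$x_ih_i,\quad H_{ik}-x_ih_k-x_kh_i,\quad x_iH_{ik}+X_{ik}h_i-h_k,\quad x_kH_{ik}+X_{ik}h_k-h_i,\tag{6.3}$$
$$Bh,\qquad h_i(Bx-\mathbf 1)+x_iBh.\tag{6.4}$$

We claim that $\|h\|_\infty\le48W\varepsilon$. Suppose not. The expressions are linear in $(h,H)$, so we may rescale to $h_i=\|h\|_\infty=1$ for some $i$, with $\varepsilon<1/(48W)$. For every $k$, the four expressions in (6.3) give in turn
$$|x_i|\le\varepsilon,\quad|H_{ik}-x_k|\le2\varepsilon,\quad|X_{ik}-h_k|\le4W\varepsilon,\quad|x_k^2+h_k^2-1|\le7W\varepsilon.$$
Since also $|x_kh_k|\le\varepsilon$, we obtain $|(x_k\pm h_k)^2-1|\le9W\varepsilon$. Thus there are $\xi^\pm\in\{-1,1\}^n$ with
$$\|x\pm h-\xi^\pm\|_\infty\le9W\varepsilon.$$
By (6.4), $\|B(x\pm h)-\mathbf 1\|_\infty\le3\varepsilon$. Therefore $\|B\xi^\pm-\mathbf 1\|_\infty\le48W\varepsilon<1$, and by integrality both vectors solve (6.2). They differ, because $\xi_i^+-\xi_i^-\ge2-18W\varepsilon>0$. This contradiction proves the claim.

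The second expression in (6.3) now gives $\|H\|_\infty\le\varepsilon+2W\|h\|_\infty\le97W^2\varepsilon$. □

We consider operators of the form
$$T(x)=\big(A(x-x_I),\,F(x_I)\big),\tag{6.5}$$
where $x_I$ is the restriction of $x$ to a finite set $I\subset\Lambda$, and $F$ is a quadratic polynomial map with finitely many components and rational coefficients. The input of an algorithm is the set $I$ and the list of these coefficients.

THEOREM 6.2. *Fix rational parameters $a,s,p,L,R,\zeta$ with $1\le p\le2$, $0<\sigma<a$, $L,R>0$ and $0<\zeta<1$. Consider the operators (6.5) that have a zero $x^\dagger\in B_R$, satisfy (2.1), and satisfy*
$$\|A(x-z)\|\le\|T(x)-T(z)\|\le\|A^{1-\zeta}(x-z)\|\qquad\text{for }x,z\in B_{2R}.\tag{6.6}$$
*Suppose that a randomized algorithm approximates $x^\dagger$ to a given accuracy $\varepsilon$ in $\ell_2$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$. Then $\mathrm{NP}=\mathrm{RP}$.*

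*Proof.* By Valiant and Vazirani [21], it suffices to find, in randomized polynomial time, the satisfying assignment of a Boolean formula that has exactly one.

Write the formula as a circuit of NAND gates, and represent true and false by $1$ and $-1$. For a gate with inputs $\xi_1,\xi_2$ and output $\xi_3$, introduce a new variable $\xi_4$ and the equation
$$\xi_1+\xi_2+2\xi_3-\xi_4=1.$$
For each pair of inputs, this has exactly one solution $(\xi_3,\xi_4)\in\{-1,1\}^2$, and $\xi_3$ is the correct output. Adding the requirement that the final output equals $1$ gives a system (6.2) with exactly one solution $\xi$. We may assume $n\ge2$.

Let $n'=n+n^2$ and $j=\lceil K\log_2 n\rceil$, with a large integer $K$. Choose $I\subset\Lambda_j$ with $n'$ elements, and put $W=4n'$. Choose integer powers of two, $\rho$ and $\omega$, with
$$\frac12<\frac{\rho\,n'2^{j\sigma}}R\le1,\qquad1\le\frac{\omega}{97W^2n'\rho\,2^{-ja}}<2.$$
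Set $F(x_I)=\omega Q(x_I/\rho)$. This input can be written down in polynomial time. The zero of $T$ is $\rho(\xi,\xi\xi^\top)$, supported on $I$, and it belongs to $B_R$.

For $x\in B_{2R}$ we have $\|x_I/\rho\|_\infty\le W$. By Lemma 6.1,
$$\|F(x_I)-F(z_I)\|\ge n'2^{-ja}\|x_I-z_I\|_\infty\ge\|A(x_I-z_I)\|$$
on $B_{2R}$. This gives the lower bound in (6.6).

The norm of $Q''$, and that of $Q'$ on the cube $\|u\|_\infty\le W$, are bounded by a fixed power of $n$. Hence, with $C$ independent of $K$,
$$\|F''\|\le n^C2^{-j(a-\sigma)},\qquad\|F'(x_I)\|\le n^C2^{-ja}\quad\text{for }x\in B_{2R}.$$
Since $\sigma<a$, a sufficiently large fixed $K$ gives both (2.1) and the upper bound in (6.6).

Finally, take $\varepsilon=\rho/2$. Then $1/\varepsilon$ is polynomial in $n$, and the signs of an $\varepsilon$-approximation of $x^\dagger$ determine $\xi$. □

Condition (6.6) implies (3.1). The Tikhonov minimizers of these problems therefore converge at the rate $\delta^\theta$, with a constant independent of the instance. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm that is polynomial in the input length and $1/\delta$ attains any Hölder rate uniformly on them. For $\sigma>a$, Theorem 3.3 solves all problems with (2.1) and (6.6) to accuracy $O(\delta^\theta)$ in $O(1/\delta)$ shrinkage steps.
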